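# A short proof of data-driven harmonic regulation for a class of Lipschitz nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns a theorem of Hu, De Persis, Simpson-Porco and Tesi on output regulation from data. The plant has a constant input matrix, is linear in a known library of functions with globally bounded Jacobian, and is forced by the unmeasured state of a known periodic linear exosystem. The theorem assumes feasibility of a semidefinite program built from exact samples of the input, the state, its derivative and the error. It concludes that the resulting controller keeps all solutions bounded and drives the error exponentially to a periodic signal with no harmonics up to a chosen order, and it bounds the mean square of that signal. We give a short self-contained proof. The difference of two closed-loop solutions is written as a linear combination of the samples, and the matrix inequality of the program is evaluated at a single vector. No Jordan form, Schur complement, Petersen's lemma or theory of convergent systems is needed.

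*Keywords:* Data-driven control, output regulation, nonlinear systems

## 1. Introduction

Direct data-driven control replaces the model of a plant with a finite set of samples and obtains the controller from a convex program [1]. For nonlinear plants described by a library of functions, such programs can enforce contraction [2], which makes them suitable for tracking and disturbance rejection.

The main result of Hu, De Persis, Simpson-Porco and Tesi [3, Theorem 1] applies this idea to periodic exogenous signals. If the library has a globally bounded Jacobian and a certain semidefinite program (SDP) is feasible, the controller removes a prescribed number of harmonics from the steady-state error. The proof has several layers:

- The exosystem response is factored through a real Jordan form, which leads to a data-based representation of the closed loop.
- The SDP is converted into an inequality on the closed-loop Jacobian. For this, [3] refers to [2], whose basic argument uses two Schur complements and Petersen's lemma.
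- The theory of convergent systems [4] supplies a solution bounded on the whole real line, and the Fourier series of the corresponding error is examined.

The extension in [5] to almost periodic signals and noisy data follows the same sequence. Two shortcuts are available in the literature. Petersen's lemma can be avoided as in [2, Section III-C], and the periodic solution can be obtained from the contraction mapping theorem [6]. Even with both, one builds the closed-loop representation, derives the Jacobian inequality, integrates it into an estimate between solutions, and then studies the period map.

In this note we read the estimate between solutions directly from the SDP. Its equality constraints say that, at every instant, the difference of two closed-loop solutions is a combination of the samples in which the disturbance cancels. Its matrix inequality, evaluated at one vector, says that this difference decays. Comparing a solution with its own shift by one period then gives the steady state as the sum of a geometrically convergent series.

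The individual devices have a long history. Matrix inequalities were applied to forced oscillations by Yakubovich [7]. Our choice of vector is a finite-difference analogue of the multiplication by $\mathrm{col}(I,\partial Q/\partial x)$ in [2, Section III-C]. Differences of trajectories are also used in [8], for a different program based on incremental passivity. The series is the iteration behind the argument of [6], run along one solution. The Fourier argument is a condensed form of that of Astolfi, Praly and Marconi [9, Proposition 3]. Annihilating exogenous signals with a differential operator is classical in servomechanism theory [10, 11].

The contribution is the shorter route. The theorem and the SDP are those of [3], and the proof relies only on three textbook facts, listed in the Appendix. We do not treat the noisy or almost periodic setting of [5].

*Outline.* Section 2 describes the plant and the internal model. Section 3 introduces the data and shows how the disturbance is removed from them. The theorem is stated and proved in Section 4. Section 5 applies similar reasoning to linear systems.

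## 2. The plant and the harmonic regulation problem

Consider

$$
\dot w=Sw,\qquad \dot x=AZ(x)+Bu+Pw,\qquad e=C_eZ(x)+Q_ew, \tag{1}
$$

with $w\in\mathbb R^{n_w}$, $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $e\in\mathbb R^p$. The library is $Z(x)=\mathrm{col}(x,Q(x))$, where $Q:\mathbb R^n\to\mathbb R^{q-n}$ is continuously differentiable. The designer knows $S$ and $Z$ and measures $x$ and $e$. The signal $w$ and the matrices $A,B,P,C_e,Q_e$ are unknown. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** There is $D>0$ such that every solution of $\dot w=Sw$ is $D$-periodic.

**Assumption 2.** A known matrix $R_Q\in\mathbb R^{n\times r}$ satisfies $\frac{\partial Q}{\partial x}(x)^\top\frac{\partial Q}{\partial x}(x)\preceq R_QR_Q^\top$ for all $x\in\mathbb R^n$.

Set $\omega=2\pi/D$ and fix an integer $\ell\ge0$, a real $\gamma\neq0$ and a nonzero $N=\mathrm{col}(N_1,N_2)\in\mathbb R^2$. Each error component $e_k$, $k=1,\dots,p$, drives an integrator and $\ell$ oscillators:

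$$
\dot\eta_{k0}=\gamma e_k,\qquad
\dot\eta_{kj}=\begin{bmatrix}0&j\omega\\-j\omega&0\end{bmatrix}\eta_{kj}+Ne_k,\quad j=1,\dots,\ell. \tag{2}
$$

Stacking these states gives the internal model $\dot\eta=\Phi\eta+Ge$ of [3], of dimension $n_\eta=p(2\ell+1)$.

Let $z=\mathrm{col}(x,\eta)$, $n_z=n+n_\eta$ and $\mathcal Z(z)=\mathrm{col}(z,Q(x))$. Partition $A=[\,\overline A\ \ \widehat A\,]$ and $C_e=[\,\overline C_e\ \ \widehat C_e\,]$ conformably with $Z$. The augmented system is

$$
\dot z=\mathcal A\mathcal Z(z)+\mathcal Bu+\mathcal Pw, \tag{3}
$$

where

$$
\mathcal A=\begin{bmatrix}\overline A&0&\widehat A\\ G\overline C_e&\Phi&G\widehat C_e\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}B\\0\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}P\\GQ_e\end{bmatrix}.
$$

The Fourier coefficients of a continuous $D$-periodic function $v$, real or complex, are denoted by

$$
c_j(v)=\frac1D\int_0^D v(t)\exp(-\mathrm ij\omega t)\,dt,\qquad j\in\mathbb Z .
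$$

The problem is to find from data a feedback $u=\mathcal K\mathcal Z(z)$ under which $z$ is bounded and each $e_k$ converges to a $D$-periodic signal whose coefficients of order $|j|\le\ell$ vanish.

## 3. The dataset and its disturbance-free combinations

An experiment on (3), sampled at times $t_0<\dots<t_{T-1}$, gives

$$
\begin{aligned}
U_0&=[\,u(t_0)\ \cdots\ u(t_{T-1})\,], &
\mathcal Z_0&=[\,\mathcal Z(z(t_0))\ \cdots\ \mathcal Z(z(t_{T-1}))\,],\\
\mathcal Z_1&=[\,\dot z(t_0)\ \cdots\ \dot z(t_{T-1})\,], &
W_0&=[\,w(t_0)\ \cdots\ w(t_{T-1})\,].
\end{aligned}
$$

The first three matrices are available, while $W_0$ is not. By (3),

$$
\mathcal Z_1=\mathcal A\mathcal Z_0+\mathcal BU_0+\mathcal PW_0. \tag{4}
$$

Let $m_S$ be the minimal polynomial of $S$ and $\delta$ its degree. Let $\mu(t)\in\mathbb R^\delta$ list the standard basis of solutions of the scalar equation $m_S(d/dt)f=0$, recalled in Fact A1, and define the known matrix

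$$
\mathcal M=[\,\mu(t_0)\ \cdots\ \mu(t_{T-1})\,].
$$

Up to the order of its rows, this is the matrix $\mathcal M$ of [3, Corollary 1]. Under Assumption 1, the entries of $\mu(t)$ are the cosines and sines at the frequencies of $S$, together with the constant $1$ if $S$ is singular. The following lemma holds for any $S$.

**Lemma 1.** *If $g\in\mathbb R^T$ satisfies $\mathcal Mg=0$, then $\mathcal Z_1g=\mathcal A\mathcal Z_0g+\mathcal BU_0g$.*

*Proof.* We have $m_S(d/dt)w=m_S(S)w=0$. By Fact A1, $w(t)=L\mu(t)$ for a constant matrix $L$. Hence $W_0g=L\mathcal Mg=0$, and the claim follows from (4). ∎

## 4. Correctness of the data-based regulator

Set $\mathcal R_Q=\mathrm{col}(R_Q,0_{n_\eta\times r})$. The SDP of [3] has as variables a symmetric $n_z\times n_z$ matrix $\mathcal P_1\succ0$, matrices $\mathcal Y_1\in\mathbb R^{T\times n_z}$ and $\mathcal G_2\in\mathbb R^{T\times(q-n)}$, and a scalar $\alpha>0$. Its constraints are

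$$
\mathcal Z_0[\,\mathcal Y_1\ \ \mathcal G_2\,]=\begin{bmatrix}\mathcal P_1&0\\0&I_{q-n}\end{bmatrix},\qquad
\mathcal M[\,\mathcal Y_1\ \ \mathcal G_2\,]=0, \tag{5a}
$$

$$
\begin{bmatrix}
\mathcal Z_1\mathcal Y_1+(\mathcal Z_1\mathcal Y_1)^\top+\alpha I_{n_z}&\mathcal Z_1\mathcal G_2&\mathcal P_1\mathcal R_Q\\
(\mathcal Z_1\mathcal G_2)^\top&-I_{q-n}&0\\
(\mathcal P_1\mathcal R_Q)^\top&0&-I_r
\end{bmatrix}\preceq0. \tag{5b}
$$

A solution defines the control law

$$
u=\mathcal K\mathcal Z(z),\qquad \mathcal K=U_0[\,\mathcal Y_1\mathcal P_1^{-1}\ \ \mathcal G_2\,]. \tag{6}
$$

We use the norm $\|z\|=(z^\top\mathcal P_1^{-1}z)^{1/2}$ and the rate $\beta=\alpha/(2\lambda_{\max}(\mathcal P_1))$.

**Proposition 1.** *Let Assumption 2 hold and let (5) be feasible. For any continuous signal $w$, the solutions of the closed loop (3), (6) exist for all $t\ge0$, and any two of them satisfy*

$$
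\|z(t)-z'(t)\|\le\exp(-\beta t)\,\|z(0)-z'(0)\|,\qquad t\ge0. \tag{7}
$$

*Proof.* Integrating $\partial Q/\partial x$ along the segment from $x'$ to $x$ and using Assumption 2 gives

$$
|Q(x)-Q(x')|\le|R_Q^\top(x-x')|. \tag{8}
$$

The closed-loop vector field is thus globally Lipschitz in $z$, and solutions exist for all $t\ge0$ by Fact A2.

Given two solutions $z,z'$, with control inputs $u,u'$, define at each instant

$$
\xi=\mathcal P_1^{-1}(z-z'),\qquad \theta=Q(x)-Q(x'),\qquad \rho=\mathcal R_Q^\top(z-z'),\qquad g=\mathcal Y_1\xi+\mathcal G_2\theta .
$$

By (5a) and (6),

$$
\mathcal Z_0g=\mathcal Z(z)-\mathcal Z(z'),\qquad U_0g=u-u',\qquad \mathcal Mg=0 .
$$

The term $\mathcal Pw$ cancels when the equations (3) for $z$ and $z'$ are subtracted, so Lemma 1 gives

$$
\dot z-\dot z'=\mathcal Z_1g .
$$

Now evaluate the quadratic form of the matrix in (5b) at $\mathrm{col}(\xi,\theta,\rho)$. Since $\xi^\top\mathcal P_1\mathcal R_Q\rho=|\rho|^2$, the result is

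$$
2\xi^\top\mathcal Z_1g+\alpha|\xi|^2+|\rho|^2-|\theta|^2\le0 .
$$

By (8), $|\theta|\le|\rho|$. Therefore $V=\|z-z'\|^2=\xi^\top\mathcal P_1\xi$ satisfies

$$
\dot V=2\xi^\top\mathcal Z_1g\le-\alpha|\xi|^2\le-2\beta V,
$$

which gives (7). ∎

We can now prove the main theorem of [3]. Its statement there only asserts that constants $\bar e_{*k}$ exist. We give them the value that they have in the proof in [3].

**Theorem 1** ([3, Theorem 1]). *Let Assumptions 1 and 2 hold and let (5) be feasible. For every $w(0)$ there is a continuously differentiable, $D$-periodic (hence bounded) signal $e_*$ with the following properties.*

1. *Every solution of the closed loop (3), (6) is bounded for $t\ge0$, and $e(t)-e_*(t)$ converges to zero exponentially.*
2. *For $k=1,\dots,p$ and $|j|\le\ell$, we have $c_j(e_{*k})=0$.*
3. *For $k=1,\dots,p$, with $\bar e_{*k}=\max_t|\dot e_{*k}(t)|$,*

$$
\frac1D\int_0^De_{*k}(t)^2\,dt\le\frac{\bar e_{*k}^2}{\left(\frac{2\pi}{D}\right)^2(\ell+1)^2}. \tag{9}
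$$

*Proof.* (1) Take one solution $z$. As $w$ is $D$-periodic, the shifts $z_h(t)=z(t+hD)$, $h=0,1,\dots$, are also solutions. Applying (7) to $z_1$ and $z_0$ at time $t+hD$ gives

$$
\|z_{h+1}(t)-z_h(t)\|\le\exp(-\beta hD)\,\|z(D)-z(0)\|,\qquad t\ge0 .
$$

The right-hand side is summable in $h$, so $z_h$ converges uniformly to a function $z_*=\mathrm{col}(x_*,\eta_*)$. Letting $h\to\infty$ in $z_h(t+D)=z_{h+1}(t)$ shows that $z_*$ is $D$-periodic. Letting $h\to\infty$ in the integral form of the closed-loop equation shows that $z_*$ is a solution, and hence continuously differentiable.

By (7), every solution converges exponentially to $z_*$ and is therefore bounded. The signal $e_*=C_eZ(x_*)+Q_ew$ is continuously differentiable and $D$-periodic. Since $Z$ is globally Lipschitz by (8), the difference $e-e_*=C_e(Z(x)-Z(x_*))$ decays exponentially.

(2) For a continuously differentiable $D$-periodic function $v$, integration by parts gives

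$$
c_j(\dot v)=\mathrm ij\omega\,c_j(v). \tag{10}
$$

Fix $k$ and $0\le j\le\ell$, and consider the state $\eta_{kj}$ of (2) along $z_*$. If $j=0$, set $\zeta=\eta_{k0}$ and $\nu=\gamma$. If $j\ge1$, write $\eta_{kj}=\mathrm{col}(a,b)$ and set $\zeta=a-\mathrm ib$ and $\nu=N_1-\mathrm iN_2$. In both cases $\nu\ne0$, and (2) reads

$$
\dot\zeta-\mathrm ij\omega\,\zeta=\nu\,e_{*k}.
$$

By (10), the $j$-th coefficient of the left-hand side is zero, so $c_j(e_{*k})=0$. Its complex conjugate $c_{-j}(e_{*k})$ vanishes too.

(3) Parseval's identity (Fact A3), together with (10) and part (2), gives

$$
\bar e_{*k}^2\ \ge\ \frac1D\int_0^D\dot e_{*k}^2\,dt
=\sum_{|j|>\ell}j^2\omega^2|c_j(e_{*k})|^2
\ \ge\ (\ell+1)^2\omega^2\,\frac1D\int_0^De_{*k}^2\,dt,
$$

which is (9). ∎

Two comments are in order.

(i) As [3] points out, $\bar e_{*k}$ depends on the closed loop and thus on $\ell$. Inequality (9) therefore does not show that the error tends to zero as $\ell$ grows.

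(ii) The table records what replaces each layer of the original proof.

| Task | In [3], with [2] | Here |
|---|---|---|
| Removing $w$ from the data | Real Jordan form, factorization of $W_0$, deletion of redundant rows | $m_S(d/dt)w=0$ |
| From the SDP to (7) | Closed-loop representation, Schur complements, Petersen's lemma, Jacobian inequality and its integration | One evaluation of a quadratic form |
| Periodic response | Invariant ellipsoid, existence and uniqueness of a solution bounded on $\mathbb R$ | A geometric series |
| Harmonics and bound (9) | Variation of constants, termwise differentiation, Parseval's identity | Identity (10) used twice, Parseval's identity |

### 4.1. References that are not generated by an exosystem

The proof also covers the relaxation in [3, Section 4.1]. Let $w=\mathrm{col}(w_d,w_r)$, where $\dot w_d=S_dw_d$ and $w_r$ is a reference whose samples $R_0$ are recorded during the experiment. Replace $\mathcal M$ in (5a) by $\mathrm{col}(\mathcal M_d,R_0)$, where $\mathcal M_d$ is built from $S_d$ as in Section 3. Then $\mathcal Mg=0$ still implies $W_0g=0$, so Lemma 1 and Proposition 1 remain valid.

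Under Assumption 2 and feasibility of the modified SDP, parts (1) and (2) of Theorem 1 hold for every continuous $D$-periodic $w$, with $e_*$ continuous. If $w$ is continuously differentiable, so is $e_*$, and part (3) holds as well. The signal acting in closed loop need not be the one that acted during the experiment. In particular, changing to another $D$-periodic reference requires no new data.

## 5. Linear systems

For linear plants, the operator $m_S(d/dt)$ can play the role that the shift by one period played above. This gives a short proof of the sufficiency part of [3, Theorem 2]. We do not revisit its converse part.

Let $Z(x)=x$, so that $\mathcal Z(z)=z$, and write $m_S(\lambda)=s_0+\dots+s_{\delta-1}\lambda^{\delta-1}+\lambda^\delta$. Replace (2), both in the experiment and in the controller, by

$$
\dot\eta^j=\eta^{j+1}\quad(1\le j<\delta),\qquad
\dot\eta^\delta=e-\sum_{j=1}^{\delta}s_{j-1}\eta^j, \tag{11}
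$$

where $\eta=\mathrm{col}(\eta^1,\dots,\eta^\delta)$ and $\eta^j\in\mathbb R^p$. Lemma 1 still applies, since it does not depend on the choice of $\Phi$ and $G$.

**Theorem 2.** *Consider the linear plant with the internal model (11) and any matrix $S$. Suppose that a symmetric $\mathcal X\succ0$ and a matrix $\mathcal Y$ satisfy*

$$
\mathcal Z_0\mathcal Y=\mathcal X,\qquad \mathcal M\mathcal Y=0,\qquad \mathcal Z_1\mathcal Y+(\mathcal Z_1\mathcal Y)^\top\prec0,
$$

*and let $\mathcal K=U_0\mathcal Y\mathcal X^{-1}$. Then $\mathcal A+\mathcal B\mathcal K$ is Hurwitz, and under $u=\mathcal Kz$ the error converges to zero exponentially for all $z(0)$ and $w(0)$.*

*Proof.* Lemma 1, applied to the columns of $\mathcal Y$, gives $\mathcal Z_1\mathcal Y=(\mathcal A+\mathcal B\mathcal K)\mathcal X$. The strict inequality is then a Lyapunov inequality, so $\mathcal A+\mathcal B\mathcal K$ is Hurwitz.

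Closed-loop solutions are smooth. Since $m_S(d/dt)w=0$, the signal $\tilde z=m_S(d/dt)z$ satisfies $\dot{\tilde z}=(\mathcal A+\mathcal B\mathcal K)\tilde z$ and decays exponentially. By (11), $e=m_S(d/dt)\eta^1$, which is a subvector of $\tilde z$. ∎

The second half of this proof is the classical error-space argument [10, 11]. It replaces the center eigenspace and the Sylvester equation used in [3].

## 6. Conclusions and future work

We gave an elementary proof of the harmonic regulation theorem of [3], under its original hypotheses and with all of its conclusions. The SDP bounds the difference of two solutions directly, and the rest follows from a geometric series and one Fourier identity. It would be of interest to see whether the almost periodic results of [5], where no single shift leaves the exogenous signal unchanged, can be shortened in a similar way.

## Appendix. Three textbook facts

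**Fact A1** [12]. Let $\pi$ be a real monic polynomial. A basis of the real solutions of $\pi(d/dt)f=0$ consists of the functions

$$
\frac{t^j}{j!}\exp(\sigma t)\cos(\psi t),\qquad \frac{t^j}{j!}\exp(\sigma t)\sin(\psi t).
$$

Here $\sigma+\mathrm i\psi$ ranges over the distinct roots of $\pi$ with $\psi\ge0$, the integer $j\ge0$ is smaller than the multiplicity of the root, and the sine is omitted when $\psi=0$.

**Fact A2** [12]. Let $F$ be continuous on $[0,\infty)\times\mathbb R^{n_z}$ and Lipschitz in its second argument, with a constant independent of the first. Then $\dot z=F(t,z)$ has exactly one solution on $[0,\infty)$ for each $z(0)$.

**Fact A3** [13]. Every continuous $D$-periodic function $v$ satisfies

$$
\frac1D\int_0^D|v(t)|^2\,dt=\sum_{j\in\mathbb Z}|c_j(v)|^2 .
$$
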